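# The price of hard input constraints in distributionally robust control

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust controllers are usually linear, and so respect no input bound when the disturbance is unbounded. We determine how much risk is added when the bound must hold surely. Consider a known linear plant of order $n$ with spectral radius at most one, inputs confined to the unit ball, and an unconstrained design whose input has second moment at most $\sigma^2$. We construct causal compensators that never violate the input bound and that reproduce the state of the unconstrained design exactly, except on an event whose probability we bound.

For arbitrary designs and disturbances, this probability is at most $60n^2\log(1+t/n^2)\,\sigma^2$ at time $t$. In the worst case over plants and designs, this order is optimal in both $n$ and $t$. For a stable linear time-invariant design of order $\nu$, started at rest and driven by zero-mean white noise, a second compensator achieves $O\big(n^2(\log 2n+\log^2 2\nu)\sigma^2\big)$ uniformly in time. Only the first two moments of the noise are used, and independence is not assumed. Separate examples show that neither $n^2$ nor $\log^2 2\nu$ can be improved. Distributionally robust chance constraints on the state can therefore be combined with hard input constraints, at a price controlled by the input variance and the system orders.

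## I. Introduction

A controller for a constrained system has to keep the state in a safe region using an actuator of limited range. We study this problem for discrete-time linear systems

$$x_{t+1}=Ax_t+Bu_t+Cw_t$$

when only the mean and the autocorrelation of the disturbance are known.

Van Parys, Kuhn, Goulart and Morari [17] proposed to require $x_t\in\mathbb X$ with probability at least $1-\epsilon$ under every distribution with these moments. For ellipsoidal constraints they reduced the search for the best linear controller to a semidefinite program (SDP), over both finite and infinite horizons. The resulting inputs are unbounded. A physical actuator cannot exceed its limit even with small probability, and once it saturates, the linear analysis behind the state guarantee no longer applies. Three approaches to this difficulty are in use.

*Soft input constraints:* The input bound can be treated as one more chance constraint, as in [3]. The design stays convex, but its guarantees concern an actuator that never saturates. The optimality results for linear distributionally robust controllers in [15] likewise assume unconstrained inputs.

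*Bounded feedback:* Without noise, a stabilizable plant can be globally stabilized by bounded inputs exactly when its spectral radius is at most one [18]. With independent noise, mean-square boundedness was obtained for Lyapunov stable plants in [14], [5], under assumptions beyond second moments. Recent work derives state chance constraints for saturated loops from Lyapunov-type certificates, which must be found for the plant at hand [7], [8]. Such drift arguments use the conditional law of the next disturbance. The model of [17] does not control that law, because uncorrelated noise can remain large for a long time on a rare event.

*Anti-windup:* In model recovery anti-windup [16], [19], one keeps the unconstrained controller and adds a compensator that steers the plant back to the unconstrained trajectory. The usual guarantee bounds the $\ell_2$ norm of the mismatch by a plant-dependent function of the $\ell_2$ norm of the excess input. Persistent unbounded noise makes the latter infinite.

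*Exact recovery:* We use the anti-windup architecture with a different objective. We ask that the mismatch be *exactly zero* with high probability. Every chance constraint on the state at a given time then passes from the unconstrained design to the constrained one, whatever the shape of $\mathbb X$.

Suppose that $A$ has order $n$ and spectral radius at most one, that the input bound is $|u_t|\le1$, and that the unconstrained input has second moment at most $\sigma^2$. The table gives our bounds on the mismatch probability, divided by $\sigma^2$. The lower bounds are worst cases over plants and designs, for small $\sigma$.

| Criterion | Design | Achievable | Unavoidable order |
|---|---|---|---|
| Average over time | any | $56n^2$ | $n^2$ |
| At time $t$ | any | $60n^2\log(1+t/n^2)$ | $n^2\log(1+t/n^2)$ |
| At every time, white noise | stable, linear, time-invariant, order $\nu$, started at rest | $O(n^2(\log 2n+\log^2 2\nu))$ | $n^2$; also $\log^2 2\nu$ when $n=1$ |

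The last row is the main result. It contains no horizon, damping ratio or condition number, and it allows Jordan blocks on the unit circle. The second row shows that a bound of this kind cannot follow from input variances alone. The correlation structure has to be used. To our knowledge, no such reduction from hard to soft input constraints was known, even for Gaussian noise.

Several tools are borrowed. Our filters are built from the polynomials of Halász that are used in inequalities for exponential sums [2], [11], [12]. The first compensator adapts Korobov's controllability function [10]. The uniform bound combines the noncommutative maximal ergodic theorem of Junge and Xu [6] with a nuclear norm estimate in the spirit of Peller's theory of Hankel operators [13]. The $n^2$ lower bounds use the polynomial method of [1]. The $\log^2$ lower bound uses the Hilbert matrix form of Menshov's example [9]; the link between orthogonal series and weakly stationary processes goes back to Gaposhkin [4].

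*Outline:* Section II sets up the problem. Sections III and IV treat finite and infinite horizons, and Section V gives the lower bounds. The longer proofs are in the Appendix.

### Notation and definitions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm. The letters $K$ and $c$ denote positive absolute constants whose values may change from line to line. Logarithms are natural.

Sequences vanish at negative times, and $a=(a_t)$ is identified with the formal series $\sum_t a_tz^t$. Its restrictions to times before $t$ and from $t$ onwards are $a_{<t}$ and $a_{\ge t}$, and $\|a\|_2^2=\sum_t|a_t|^2$. For a scalar polynomial $L$, let $\|L\|_\infty=\max_{|z|=1}|L(z)|$. We use the standard inequalities

$$\|La\|_2\le\|L\|_\infty\|a\|_2,\qquad \sup_t|(La)_t|\le\|L\|_2\|a\|_2,\qquad \|La\|_2\le\|L\|_2\sum_t|a_t|. \tag{1}$$

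## II. Hard input constraints and exact recovery

We consider the system

$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad y_t=Dx_t+Ew_t, \tag{$\mathcal S$}$$

with $n$ states, known matrices and a known initial state. A policy chooses $u_t$ as a measurable function of $y_0,\dots,y_t$. It is *admissible* if $|u_t|\le1$ for all $t$ and all disturbance sequences. A change of input coordinates reduces any ellipsoid centred at the origin to this case.

As in [17], the ambiguity set $\mathcal P_\infty$ consists of all laws of the disturbance with

$$\mathbb E\,w_t=0,\qquad \mathbb E\,w_sw_t^\top=\delta_{st}I\qquad\text{for all }s,t\ge0.$$

Coloured noise with a rational spectrum is modelled by including a shaping filter in $\mathcal S$.

**Assumption II.1.** *All eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ satisfy $|\lambda_i|\le1$.*

This assumption is in force throughout. Some such condition is needed. If Gaussian noise excites an exponentially unstable mode, that mode almost surely reaches a level from which no bounded input can return it.

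The framework of [17] contains expected costs, conditional value-at-risk (CVaR) constraints and chance constraints. The next observation explains why we concentrate on the last of these. Recall that $\mathrm{CVaR}_\epsilon(Z)=\min_\beta\{\beta+\epsilon^{-1}\mathbb E(Z-\beta)^+\}$ for $\epsilon\in(0,1)$.

**Proposition II.1** (Quadratic criteria under bounded inputs)**.** *Let $Q\succeq0$ and $\Sigma_t=\sum_{s<t}A^sCC^\top(A^s)^\top$. Every admissible policy satisfies*

$$\sup_{\mathcal P_\infty}\mathbb E\,x_t^\top Qx_t\ge\operatorname{Tr}(Q\Sigma_t),\qquad \sup_{\mathcal P_\infty}\mathrm{CVaR}_\epsilon(x_t^\top Qx_t)\ge\epsilon^{-1}\operatorname{Tr}(Q\Sigma_t).$$

*Proof:* On an event $F$ of probability $\delta\le\epsilon$, let $w$ be standard Gaussian white noise multiplied by $\delta^{-1/2}$. Otherwise let $w=0$. This law lies in $\mathcal P_\infty$. The contribution of the inputs and of $x_0$ to $x_t$ is bounded independently of $\delta$. Hence $Z=x_t^\top Qx_t$ satisfies $\mathbb E[Z\mathbf 1_F]\to\operatorname{Tr}(Q\Sigma_t)$ as $\delta\to0$. The minimum defining the CVaR is attained at some $\beta\ge0$, and there $\beta+\epsilon^{-1}\mathbb E(Z-\beta)^+\ge\epsilon^{-1}\mathbb E[Z\mathbf 1_F]$. ∎

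For $x_0=0$, these are the values attained with no control at all. Bounded feedback therefore cannot improve either criterion. We will see that it can preserve chance constraints.

*Recovery scheme:* Fix any *nominal* policy, not necessarily admissible. Let $v_t$ and $\bar x_t$ be the input and state that it produces when there is no input bound. In the constrained system, compute

$$\xi_{t+1}=A\xi_t+B(u_t-v_t),\qquad \xi_0=0,$$

and give the nominal controller the measurement $y_t-D\xi_t$, as in [16]. By induction, it issues the same commands $v_t$ as in the unconstrained loop, and $x_t=\bar x_t+\xi_t$.

A *compensator* is a causal measurable map $v\mapsto u$ with $|u_t|\le1$ for all $v$ and $t$. Any compensator gives an admissible policy, and for every Borel set $\mathbb X$,

$$\mathbb P(x_t\notin\mathbb X)\le\mathbb P(\bar x_t\notin\mathbb X)+\mathbb P(x_t\ne\bar x_t). \tag{2}$$

Our compensators depend only on $n$ and on the polynomial $\chi(z)=\det(I-zA)=\prod_i(1-\lambda_iz)$. For finitely supported sequences, write $a\equiv b$ if $\chi$ divides every component of $a-b$.

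**Lemma II.1** (Recovery criterion)**.** *If $(u-v)_{<s}\equiv0$, $t\ge s+n$, and $u=v$ on $[s,t)$, then $\xi_t=0$.*

*Proof:* Write $(u-v)_{<s}=\chi b$ with $\deg b<s$. The state response to this input is $z\operatorname{adj}(I-zA)Bb(z)$, a polynomial of degree less than $s+n$. ∎

We use the following result of Halász. For every $k\ge1$ there is a polynomial $\phi_k$ of degree at most $k$ with $\phi_k(0)=1$, $\phi_k(1)=0$ and $\|\phi_k\|_\infty\le e^{2/k}$. See [2, §1], and [12] for the exact minimum. Taking real parts of the coefficients preserves these properties, so we take $\phi_k$ real.

**Lemma II.2** (Spreading filters)**.** *For every integer $k\ge12n$ there is a real polynomial $L\equiv1$ with*

$$\deg L\le nk,\qquad \|1-L\|_\infty\le\tfrac54,\qquad \|L\|_2^2\le5n/k.$$

*Proof:* Let $1-L=\prod_i\phi_k(\lambda_iz)$. This product is real and divisible by $\chi$. By Assumption II.1 and the maximum principle, its modulus on the unit circle is at most $e^{2n/k}\le5/4$. Its constant term is one, so $\|L\|_2^2=\|1-L\|_2^2-1\le e^{4n/k}-1\le5n/k$. ∎

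Thus an input pulse can be replaced by a long, low-energy sequence that has the same eventual effect on the state.

## III. Finite horizon control with hard input constraints

The first compensator treats the excess input as a debt to be repaid before a deadline. Put $\Lambda=24n^2$. At time $t$ it stores an integer $T\ge0$ and a *plan* $r$, which is a sequence supported on $[t,t+T)$. The cost of a plan is

$$W_T(r)=\sum_{s=0}^{T-1}\frac{|r_{t+s}|^2}{T-s}.$$

Initially $T=0$ and $r=0$. At time $t$ the compensator takes three steps.

1. Let $e_t$ be $v_t$ minus its projection on the ball of radius $1/2$. Set $T'=T+\lceil4\Lambda|e_t|\rceil$.
2. Replace $r$ by the minimizer of $W_{T'}$ among the sequences supported on $[t,t+T')$ that are congruent to $r+e_tz^t$.
3. Apply $u_t=v_t-e_t+r_t$, delete the entry $r_t$, and set $T=(T'-1)^+$.

Step 2 is a least-squares problem with linear equality constraints.

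**Theorem III.1** (Finite horizon recovery)**.** *Under Assumption II.1, this rule is a compensator. For every command sequence $v$ and every $N$,*

$$\#\{t\le N: x_t\ne\bar x_t\}\le56n^2\sum_{s<N}|v_s|^2\,\mathbf 1\{|v_s|>\tfrac12\}. \tag{3}$$

*For every nominal policy, every law of the disturbance and every $t$,*

$$\mathbb P(x_t\ne\bar x_t)\le60n^2\sum_{k=1}^t\frac{\mathbb E|v_{t-k}|^2}{n^2+k}. \tag{4}$$

*In particular, if $\mathbb E|v_s|^2\le\sigma^2$ for all $s<t$, this probability is at most $60n^2\log(1+t/n^2)\,\sigma^2$.*

*Proof:* See Appendix A. ∎

**Corollary III.1** (Chance constrained control)**.** *Suppose that an affine policy satisfies $\sup_{\mathcal P_\infty}\mathbb P(\bar x_t\notin\mathbb X)\le\epsilon$ for $t\le N$, and that the right-hand side of (4) is at most $\delta$ for $t\le N$. Then the compensated policy is admissible and satisfies the same chance constraints at level $\epsilon+\delta$.*

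This follows from (2). For an affine disturbance feedback policy, the right-hand side of (4) is the same for all laws in $\mathcal P_\infty$, and it is convex quadratic in the policy parameters. Adding the condition to the finite horizon design of [17] therefore gives another SDP.

## IV. Infinite horizon control with hard input constraints

The bound (4) diverges as $t\to\infty$, and Section V shows that no compensator can avoid this for general nominal policies. We now use time invariance of the design and whiteness of the noise.

**Assumption IV.1** (Linear time-invariant design)**.** *The nominal input is $v_t=\sum_{k=0}^th_kw_{t-k}$, where $\sigma^2:=\sum_{k\ge0}|h_k|^2$ is finite and positive.*

We say that the design has *order $\nu\ge1$* if $h_k=\bar C\bar A^{k-1}\bar B$ for $k\ge1$, where $\bar A\in\mathbb R^{\nu\times\nu}$ has spectral radius less than one. A stabilizing linear controller started at rest gives such a design, with $\nu$ the order of the closed loop. If $\sigma<1$, then $\sigma^2$ is also the steady-state worst-case probability of the event $|v_t|>1$; see [17, §II].

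**Theorem IV.1** (Recovery uniformly in time)**.** *Under Assumption II.1 there is a compensator, depending only on $n$ and $\chi$, with the following property. For every design of order $\nu$ satisfying Assumption IV.1,*

$$\sup_{t\ge0}\ \sup_{\mathbb P\in\mathcal P_\infty}\mathbb P(x_t\ne\bar x_t)\le Kn^2\big(\log2n+\log^22\nu\big)\sigma^2. \tag{5}$$

*For every design satisfying Assumption IV.1, rational or not, the left-hand side is also at most $Kn^2\sigma^2\log(2S_{\max}/\sigma^2)$. Here $S_{\max}=\operatorname*{ess\,sup}_\theta|\sum_kh_ke^{ik\theta}|^2$ is the peak of the input power spectrum.*

**Corollary IV.1** (Steady-state chance constraints)**.** *Suppose that a stabilizing linear controller with $n$ states, started at rest, has steady-state input variance $\sigma^2$ and satisfies $\limsup_t\sup_{\mathcal P_\infty}\mathbb P(\bar x_t\notin\mathbb X)\le\epsilon$. Then the compensated policy is admissible, and*

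$$\limsup_{t\to\infty}\ \sup_{\mathbb P\in\mathcal P_\infty}\mathbb P(x_t\notin\mathbb X)\le\epsilon+Kn^2\log^2(2n)\,\sigma^2.$$

The corollary follows from (2) and (5) with $\nu=2n$. It covers the stabilizing combinations of a Kalman filter and a static gain designed in [17], where a bound on $\sigma^2$ is one more linear constraint in the SDP.

The rest of this section constructs the compensator and reduces Theorem IV.1 to two propositions.

*A hierarchy of references:* For $j\ge0$ put

$$T_j=5n^2\,16^j,\qquad N_j=5T_{j+1}=400n^2\,16^j,\qquad \theta_j=4^j/9.$$

Set $L_{-1}=L_0=1$. For $j\ge1$, let $L_j$ be the filter of Lemma II.2 with $k=5n\,16^j$. For $j\ge0$ put $F_j=L_{j+1}-L_{j-1}$. Then $\deg L_j\le T_j$, $\deg F_j\le T_{j+1}$, and

$$\begin{aligned}&L_j\equiv1,&&\|L_j\|_\infty\le\tfrac94,&&\|L_j\|_2\le4^{-j}&&(j\ge-1),\\ &F_j\equiv0,&&\|F_j\|_\infty\le\tfrac52,&&\|F_j\|_2\le5\cdot4^{-j}&&(j\ge0).\end{aligned} \tag{6}$$

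Define

$$g^j=L_jv,\qquad v^j=L_{j-1}g^j,\qquad d^{j,t}=\big(F_j\,g^j_{<t}\big)_{\ge t}.$$

The signals $v=v^0,v^1,v^2,\dots$ are successively more spread-out substitutes for the command. They satisfy $v^{j+1}-v^j=F_jg^j$. The sequence $d^{j,t}$ is the correction needed to switch between $v^j$ and $v^{j+1}$ at time $t$.

Call level $j$ *quiet at time $t$* if

$$\sum_{s=t-T_{j+1}}^{t}|g^j_s|^2\le\theta_j^2.$$

Let $a_t$ be the least $J\ge0$ such that all levels $j\ge J$ are quiet at time $t$. It is finite, because level $j$ is quiet whenever $\theta_j\ge\frac94\|v_{<t+1}\|_2$.

*The compensator:* It stores a level $J$ and a plan $r$, initially both zero. At time $t$ it proceeds as follows.

1. *(Up)* If $a_t>J$, replace $r$ by $L_{j+1}(r-d^{j,t})$ for $j=J,\dots,a_t-1$ in turn, and set $J=a_t$.
2. *(Down)* If instead $a_t<J$ and $r=0$, set $r=d^{J-1,t}$ and decrease $J$ by one.
3. Apply $u_t=v^J_t+r_t$ and delete the entry $r_t$.

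Quietness is tested on *linear* functions of the disturbance, even while the input differs from the command. This is what allows an analysis based on second moments alone. Define

$$M_t=\sup_{j\ge0}\frac1{N_j}\sum_{s=t-N_j}^{t-1}|g^j_s|^2.$$

**Proposition IV.1** (Pathwise guarantee)**.** *For every command sequence and every $t$, we have $|u_t|\le1$. If $M_t\le(180n)^{-2}$, then $\xi_t=0$.*

*Proof:* See Appendix B. ∎

**Proposition IV.2** (Distributionally robust maximal inequality)**.** *For every design of order $\nu$ satisfying Assumption IV.1, every $\mathbb P\in\mathcal P_\infty$ and every $t$,*

$$\mathbb E\,M_t\le K\big(\log2n+\log^22\nu\big)\sigma^2.$$

*Proof:* See Appendix C. ∎

*Proof of Theorem IV.1:* Proposition IV.1 and Markov's inequality give $\mathbb P(\xi_t\ne0)\le(180n)^2\,\mathbb EM_t$. Proposition IV.2 then gives (5). For the second bound, (6) and Parseval's identity give

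$$\mathbb EM_t\le\sum_{j\ge0}\|L_jh\|_2^2\le\sum_{j\ge0}\min\{6\sigma^2,\,16^{-j}S_{\max}\}\le K\sigma^2\log(2S_{\max}/\sigma^2).\qquad∎$$

## V. Lower bounds for chains of integrators

In this section $y_t=(x_t,w_t)$, so policies observe both the state and the disturbance. A *chain of $n$ integrators* has a scalar input, $A$ equal to the upper triangular Jordan block with eigenvalue one, and $B$ equal to the last unit vector.

**Theorem V.1** (Sharpness)**.** *There is an absolute constant $c>0$ such that the following hold for every $\sigma\in(0,1]$.*

*(i) For a chain of $n$ integrators and any $N\ge1$, there is a time-varying linear nominal policy with $\mathbb E|v_t|^2=\sigma^2$ for $t<N$, and an i.i.d. law in $\mathcal P_\infty$, under which every admissible policy satisfies*

$$\mathbb P(x_N\ne\bar x_N)\ge c\min\{1,\ n^2\log(1+N/n^2)\,\sigma^2\}.$$

*(ii) For a chain of $n$ integrators with $C=-\sigma B$ and $x_0=0$, a stabilizing static controller gives $\bar x_t=0$ and $v_t=\sigma w_t$. Yet there is a ball $\mathbb X$ of positive radius about the origin, and an i.i.d. law in $\mathcal P_\infty$, under which every admissible policy satisfies*

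$$\mathbb P(x_t\notin\mathbb X)\ge c\min\{1,\ n^2\sigma^2\}\qquad\text{for all }t\ge2n^2.$$

*(iii) For every $\nu\ge2$ there is a scalar integrator with $\nu$ noise channels, and a stabilizing design of order $\nu$ with $\sum_k|h_k|^2=\sigma^2$, for which every admissible policy satisfies*

$$\limsup_{t\to\infty}\ \sup_{\mathbb P\in\mathcal P_\infty}\mathbb P(x_t\ne\bar x_t)\ge c\min\{1,\ \sigma^2\log^22\nu\}.$$

*Proof:* See Appendix D. ∎

Part (i) matches the probability bound of Theorem III.1 up to an absolute constant. Part (ii) shows that $n^2$ is necessary in (3) and in Corollary IV.1. It concerns an actual state constraint, so this factor is not caused by insisting on exact recovery. Parts (i) and (iii) concern exact recovery only.

## VI. Conclusion

For a known plant with spectral radius at most one, a variance bound on the input can be turned into a hard bound with a controlled increase in every state violation probability. Over a finite horizon we have found the worst-case price of exact recovery up to an absolute constant. For stabilizing time-invariant controllers with $n$ states, as in [17], the price per unit of input variance is uniform in time and lies between $cn^2$ and $Kn^2\log^22n$.

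The results have limits. The constant in Theorem IV.1 is large, its compensator has unbounded memory, and both compensators require an exact model. The lower bounds are worst cases, so we do not claim optimality for each individual plant. The exact joint dependence on $n$ and $\nu$ remains open.

## Appendix

### A. Proof of Theorem III.1

*Step 1: one-pulse plans.* For every $T\ge1$ there is a real polynomial $\ell\equiv1$ of degree less than $T$ with

$$\sum_{s<T}\frac{\ell_s^2}{T-s}\le\frac{\Lambda}{T^2}. \tag{7}$$

If $T\le\Lambda$, take $\ell=1$. Otherwise apply Lemma II.2 with $k=\lfloor T/2n\rfloor\ge12n$. Then $\deg\ell\le T/2$ and $1/k\le13n/(6T)$. The sum in (7) is therefore at most $(2/T)(5n/k)\le22n^2/T^2$.

*Step 2: admissibility.* We show by induction that, at the start of time $t$,

$$(u-v)_{<t}+r\equiv0,\qquad W_T(r)\le\frac1{4\Lambda}.$$

The update rule preserves the congruence. If $T'=0$, then $r=0$, $e_t=0$ and $|u_t|\le1/2$. Suppose $T'\ge1$, and let $\ell$ satisfy (7) for the horizon $T'$.

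The sequence $r+e_tz^t\ell$ is feasible in the minimization. Since $(T-s)/(T'-s)\le T/T'$, we have $W_{T'}(r)\le(T/T')W_T(r)$. The minimizer $r'$ therefore satisfies

$$\sqrt{W_{T'}(r')}\le\frac1{2\sqrt\Lambda}\left(\sqrt{\frac T{T'}}+\frac{2\Lambda|e_t|}{T'}\right)\le\frac1{2\sqrt\Lambda}.$$

The last step uses $\sqrt{T/T'}\le1-(T'-T)/(2T')$ and $T'-T\ge4\Lambda|e_t|$.

For every vector $b$, the sequence $bz^t(1-\ell)$ is a feasible direction. First-order optimality gives

$$\frac{r'_t}{T'}=\sum_{s<T'}\frac{\ell_s\,r'_{t+s}}{T'-s}.$$

By Cauchy–Schwarz and (7), $|r'_t|\le\sqrt{\Lambda W_{T'}(r')}\le1/2$. Hence $|u_t|\le1$. Deleting $r'_t$ and advancing time leaves the weights of the other entries unchanged. This completes the induction.

*Step 3: mismatch times.* Put $q_s=56n^2|v_s|^2\mathbf 1\{|v_s|>1/2\}$. If $e_s\ne0$, then $|e_s|\le|v_s|^2/2$ and $1\le4|v_s|^2$, so

$$\lceil4\Lambda|e_s|\rceil+n\le q_s.$$

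We claim that

$$\xi_t\ne0\quad\Longrightarrow\quad\sum_{k=1}^{R}q_{t-k}\ge R\quad\text{for some }R\ge1. \tag{8}$$

If $e_s\ne0$ for some $s\in[t-n,t)$, take $R=n$. Otherwise Lemma II.1 shows that $t>n$ and that the stored horizon is positive at the start of time $t-n$. Let $s$ be the last earlier time at whose start it was zero. Then $\sum_{i=s}^{t-n-1}\lceil4\Lambda|e_i|\rceil>t-n-s$. At least one term is nonzero, so (8) holds with $R=t-s$.

To obtain (3), take the last mismatch time $t\le N$ and its $R$. There are at most $R\le\sum_{s=t-R}^{t-1}q_s$ mismatch times in $(t-R,t]$. Repeat with $N$ replaced by $t-R$. The windows used are disjoint, and (3) follows.

To obtain (4), note that (8) implies $\sum_{k=1}^t\min\{1,q_{t-k}/k\}\ge1$ whenever $\xi_t\ne0$. Moreover,

$$\min\{1,q_{t-k}/k\}\le|v_{t-k}|^2\min\{4,\,56n^2/k\}\le\frac{60n^2|v_{t-k}|^2}{n^2+k}.$$

Taking expectations gives (4). Finally, $\sum_{k=1}^t(n^2+k)^{-1}\le\log(1+t/n^2)$. ∎

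### B. Proof of Proposition IV.1

The sequence $d^{j,t}$ is supported on $[t,t+T_{j+1})$ and depends only on $g^j_s$ for $t-T_{j+1}\le s<t$. If level $j$ is quiet at time $t-1$ or at time $t$, then (1) and (6) give

$$\|d^{j,t}\|_2\le\tfrac52\theta_j,\qquad \sup_s|d^{j,t}_s|\le\tfrac59. \tag{9}$$

By causality of $F_j$ we also have

$$(v^{j+1}-v^j)_{<t}+d^{j,t}=F_j\,g^j_{<t}\equiv0. \tag{10}$$

*Step 1: invariants.* We show that the following properties hold at the start of time $t$ and after each change of level:

- (a) $(u-v^J)_{<t}+r\equiv0$;
- (b) $r$ is supported on $[t,t+T_{J+1})$;
- (c) $\|r\|_2\le4\theta_J$ and $\sup_s|r_s|\le5/9$.

They hold initially, and applying the input preserves them. Property (a) is preserved by both kinds of level change, by (10) and $L_{j+1}\equiv1$.

The rule ensures $J\ge a_t$ when $u_t$ is applied. At the start of time $t$, all levels $j\ge J$ were therefore quiet at time $t-1$, and (9) applies to every upward move. For a move from $j$ to $j+1$ we have $\|r-d^{j,t}\|_2\le\frac{13}2\theta_j$. The new plan $r'$ is supported on $[t,t+2T_{j+1})$ and satisfies

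$$\|r'\|_2\le\tfrac94\cdot\tfrac{13}2\,\theta_j\le4\theta_{j+1},\qquad \sup_s|r'_s|\le4^{-j-1}\cdot\tfrac{13}2\,\theta_j\le\tfrac59.$$

For a downward move, the new level is quiet at time $t$, so (b) and (c) follow directly from the properties of $d^{J-1,t}$.

When $u_t$ is applied, level $J$ is quiet. Thus $|v^J_t|\le\|L_{J-1}\|_2\,\theta_J\le4/9$. Together with (c), this gives $|u_t|\le1$.

*Step 2: return to the nominal trajectory.* Call a time $s$ an *alarm* if either an upward move occurs, or $r=0$ and $J=a_s\ge1$ at the start of time $s$. If there is no alarm before $t$, then $u=v$ before $t$ and $\xi_t=0$.

Otherwise let $s<t$ be the last alarm, and put $j=a_s-1$. Level $j$ is not quiet at time $s$. After this alarm the level is $j+1$, and the plan vanishes from time $s+2T_{j+1}$ onwards.

Between $s$ and $t$ there are no upward moves, and a downward move occurs whenever $J\ge1$ and $r=0$. A move down to level $i$ creates a plan lasting at most $T_{i+1}$ steps. In the absence of further alarms, the compensator thus reaches $J=0$, $r=0$ within

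$$2T_{j+1}+\sum_{i=0}^jT_{i+1}\le4T_{j+1}-n$$

steps of $s$, and stays there. If $t-s\ge4T_{j+1}$, property (a) and Lemma II.1 give $\xi_t=0$.

Hence $\xi_t\ne0$ forces $t-s<4T_{j+1}$. The window $[s-T_{j+1},s]$ then lies in $[t-N_j,t)$, and so $M_t>\theta_j^2/N_j=(180n)^{-2}$. ∎

### C. Proof of Proposition IV.2

We use the following case of [6, Theorem 0.1(i)]. Here $\|\cdot\|_{S_q}$ is the Schatten norm.

**Theorem A.1** (Junge and Xu)**.** *Let $\Theta$ be a positive linear map on the bounded operators of a complex Hilbert space. Suppose that $\Theta$ does not increase the operator norm, and does not increase the trace of positive operators. Let $1<q<\infty$ and $q'=q/(q-1)$. For every $X\succeq0$ in $S_q$ there is an operator $Z$ such that*

$$\frac1T\sum_{a<T}\Theta^a(X)\preceq Z\quad\text{for all }T\ge1,\qquad \|Z\|_{S_q}\le K(q')^2\|X\|_{S_q}.$$

The idea is to isolate a subspace of disturbances of dimension $O(\nu^2)$, and to apply Theorem A.1 there. Its orthogonal complement is handled by direct estimates.

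*Setup.* Fix $t$ and reverse time by writing $\omega_b=w_{t-1-b}$ for $b\ge0$. Then $\omega$ is a random element of the space $\mathcal H$ of square-summable disturbance sequences. Call a random element of $\mathcal H$ *subwhite* if $\mathbb E\langle f,\omega\rangle^2\le\|f\|_2^2$ for all $f\in\mathcal H$. Our $\omega$ is subwhite, and so is any orthogonal projection of it.

For any $\omega\in\mathcal H$, define

$$Y_a\omega=\sum_{b\ge a}h_{b-a}\omega_b,\qquad m_j(\omega)^2=\frac1{N_j}\sum_{0\le a<N_j}\Big|\sum_l(L_j)_l\,Y_{a+l}\omega\Big|^2,\qquad m=\sup_jm_j.$$

The functions $m_j$ and $m$ are seminorms, and $M_t=m(\omega)^2$. By (1) and (6),

$$m_j(\omega)^2\le\frac6{N_j}\sum_{0\le a<2N_j}|Y_a\omega|^2. \tag{11}$$

*Step 1: recent disturbances.* For subwhite $\omega$ we claim that

$$\sum_{j\ge0}\mathbb E\,m_j(\omega_{<8N_j})^2\le K\log(2n)\,\sigma^2. \tag{12}$$

Only lags below $8N_j$ occur in the $j$th term, so that term is at most $\|L_jh_{<8N_j}\|_2^2$. Split $h_{<8N_j}$ at the lag $16^j$.

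For the lags in $[16^j,8N_j)$, use $\|L_j\|_\infty\le9/4$. Each lag lies in at most $K\log2n$ of these intervals, so their total contribution is at most $K\log(2n)\sigma^2$.

For the remaining lags, (1), (6) and Cauchy–Schwarz give

$$\|L_jh_{<16^j}\|_2^2\le16^{-j}\Big(\sum_{k<16^j}|h_k|\Big)^2\le2\cdot4^{-j}\sum_{k<16^j}\sqrt{k+1}\,|h_k|^2.$$

The sum over $j$ is at most $\frac83\sigma^2$. This proves (12).

*Step 2: blocks of old disturbances.* For $i\ge0$, let $\mathcal B_i=[8N_i,8N_{i+1})$ and

$$f_i(\omega)=\max_{0\le a<2N_i}\Big|\sum_{b\in\mathcal B_i}h_{b-a}\omega_b\Big|.$$

We construct numbers $\alpha_i$, independent of the law of $\omega$, such that every subwhite $\omega$ satisfies

$$\big(\mathbb Ef_i(\omega)^2\big)^{1/2}\le\alpha_i,\qquad \sum_i\alpha_i\le\alpha:=64\sqrt\nu\,\sigma. \tag{13}$$

Let $I_i=[N_i,N_{i+2})$, and consider the block Hankel matrix $G_i=(h_{r+s})_{r,s\in I_i}$. Take a singular value decomposition $h_{r+s}=\sum_l\varsigma_l\,\varphi_l(r)\psi_l(s)^\top$, where $\|\varphi_l\|_2=\|\psi_l\|_2=1$.

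For $a<2N_i$, $b\in\mathcal B_i$ and $\tau\in[4N_i,5N_i)$, both $\tau-a$ and $b-\tau$ lie in $I_i$. Averaging over these $\tau$ gives

$$\sum_{b\in\mathcal B_i}h_{b-a}\omega_b=\frac1{N_i}\sum_l\varsigma_l\sum_\tau\varphi_l(\tau-a)\sum_{b\in\mathcal B_i}\psi_l(b-\tau)^\top\omega_b.$$

Cauchy–Schwarz in $\tau$ removes the dependence on $a$:

$$f_i(\omega)\le\frac1{N_i}\sum_l\varsigma_l\Big(\sum_\tau\Big|\sum_{b\in\mathcal B_i}\psi_l(b-\tau)^\top\omega_b\Big|^2\Big)^{1/2}.$$

Each innermost sum has second moment at most one. The first part of (13) therefore holds with $\alpha_i=N_i^{-1/2}\|G_i\|_*$.

Now consider the weighted matrix $G=\big((rs)^{-1/4}h_{r+s}\big)_{r,s\ge1}$. It has rank at most $\nu$, because $h_{r+s}=(\bar C\bar A^r)(\bar A^{s-1}\bar B)$. Its Frobenius norm is at most $2\sigma$, because $\sum_{r+s=k}(rs)^{-1/2}\le4$. Thus $\|G\|_*\le2\sqrt\nu\,\sigma$.

Let $G[I_i]$ be the principal block submatrix on $I_i$. Indices in $I_i$ are below $256N_i$, so $\alpha_i\le16\|G[I_i]\|_*$. The intervals $I_i$ with even $i$ are disjoint, and so are those with odd $i$. Passing to a block diagonal part does not increase the nuclear norm. Hence $\sum_i\alpha_i\le32\|G\|_*$, which proves (13).

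*Step 3: removing a subspace.* Scan $i=0,1,\dots$ while accumulating the $\alpha_i$. Whenever the running sum exceeds $\alpha/\nu$, mark the current index and reset the sum to zero. At most $\nu$ indices are marked. The unmarked indices form at most $\nu+1$ runs of consecutive integers, and each run $\mathcal R$ satisfies $\sum_{i\in\mathcal R}\alpha_i\le\alpha/\nu$.

Call each run, and each marked index, a *group*. The blocks $\mathcal B_i$ of a group form an interval $U$, possibly infinite, with first element $\beta$. For $a<\beta$,

$$\sum_{b\in U}h_{b-a}\omega_b=\bar C\bar A^{\beta-a-1}\sum_{b\in U}\bar A^{b-\beta}\bar B\omega_b.$$

The sum on the right consists of $\nu$ bounded linear functionals of $\omega$. Let $V\subset\mathcal H$ be spanned by the vectors representing these functionals, over all groups. Then $\dim V\le\nu(2\nu+1)\le3\nu^2$. Let $\Pi$ be the orthogonal projection on $V$, and put $\omega'=(I-\Pi)\omega$.

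The indices $i\ge j$ consist of whole groups and at most one incomplete run. For $a<2N_j$, the whole groups contribute nothing to $Y_a(\omega'_{\ge8N_j})$. By (11),

$$m_j(\omega'_{\ge8N_j})\le K\max_{\mathcal R}\sum_{i\in\mathcal R}f_i(\omega')\qquad\text{for all }j.$$

By (13) and Minkowski's inequality, the maximum has second moment at most $(\nu+1)(\alpha/\nu)^2\le K\sigma^2$. Applying (12) to $\omega'$ as well, we obtain

$$\mathbb E\,m(\omega')^2\le K\log(2n)\,\sigma^2. \tag{14}$$

*Step 4: the subspace itself.* Let $S$ be the shift $(S\omega)_b=\omega_{b+1}$ on the complexification of $\mathcal H$. The map $\Theta(X)=S^*XS$ is positive and contractive, and it preserves the trace because $SS^*=I$.

The operator $X=Y_0^*Y_0$ has trace $\sigma^2$, and $\Theta^a(X)=Y_a^*Y_a$. Apply Theorem A.1 with $q'=2+\log(3\nu^2)$. By (11), the resulting $Z$ satisfies $m(f)^2\le12\langle f,Zf\rangle$ for all $f\in\mathcal H$. Since $\omega$ is subwhite, Hölder's inequality for Schatten norms gives

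$$\mathbb E\,m(\Pi\omega)^2\le12\operatorname{Tr}(\Pi Z\Pi)\le12(3\nu^2)^{1/q'}\|Z\|_{S_q}\le K\log^2(2\nu)\,\sigma^2.$$

Together with (14) and $m(\omega)\le m(\omega')+m(\Pi\omega)$, this proves the proposition. ∎

### D. Proof of Theorem V.1

Put $k=\lceil n/2\rceil$.

**Lemma A.1.** *Consider a chain of $n$ integrators. Let $S\ge1$ be an integer and $\ell=\lceil S/(2k^2)\rceil$. If $\Delta_s\ge42$ for $0\le s<\ell$ and $|\Delta_s|\le2$ for $\ell\le s<S$, then $\sum_{s<S}A^{S-1-s}B\Delta_s\ne0$.*

*Proof:* As functions of $s$, the entries of $A^{S-1-s}B$ span the polynomials of degree less than $n$. It suffices to find such a polynomial $f$ with $\sum_sf(s)\Delta_s>0$. Take

$$f(s)=\left(\frac{\sin k\varphi}{k\sin\varphi}\right)^4,\qquad \sin^2\varphi=s/S,\quad 0\le\varphi\le\pi/2.$$

This is a polynomial in $s$ of degree $2(k-1)<n$. For $s<\ell$ we have $k\varphi\le\pi/\sqrt8$, which gives $f(s)\ge2/5$. For $s\ge\ell$ we have $0\le f(s)\le4\ell^2/s^2$, and these values sum to at most $8\ell$. Hence $\sum_sf(s)\Delta_s\ge\frac25\cdot42\,\ell-16\,\ell>0$. ∎

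For (i) and (ii), let the $w_t$ be i.i.d. scalars, equal to $\pm22/\sigma$ with probability $p/2$ each and zero otherwise, where $p=\sigma^2/484$.

*Part (i).* Partition $[0,N)$ into consecutive blocks, giving a block the length $\lceil S/(2k^2)\rceil$ when $S$ steps remain. On a block starting at $\tau$, let $v_t=\sigma w_\tau$.

Each block multiplies $S+2k^2$ by at least $1-1/(2k^2)\ge e^{-1/k^2}$. The number $b$ of blocks therefore satisfies

$$b\ge k^2\log\Big(1+\frac N{2k^2}\Big)\ge\frac{n^2}8\log\Big(1+\frac N{n^2}\Big).$$

On the event that $v$ is not identically zero, let $\tau$ be the start of its last nonzero block. Pair each disturbance sequence with the one obtained by changing the sign of $w_\tau$. This pairing preserves probability.

The inputs of two paired sequences agree before $\tau$ and differ by at most two afterwards. From time $\tau$ onwards, the difference of their sequences $v-u$ therefore satisfies the hypotheses of Lemma A.1, up to sign. At least one of the two has $\xi_N\ne0$. Thus

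$$\mathbb P(\xi_N\ne0)\ge\tfrac12\big(1-(1-p)^b\big)\ge\tfrac14\min\{1,pb\}.$$

*Part (ii).* Take the nominal controller $u_t=\sigma w_t+Fx_t$, with any stabilizing gain $F$. It gives $\bar x=0$ and $v=\sigma w$.

Consider the vectors in Lemma A.1 for which $S\le2k^2$ and $\Delta_0\le46$. Here $\ell=1$. These vectors form a compact set that does not contain zero, so their norms exceed $2\rho$ for some $\rho>0$. Let $\mathbb X$ be the ball of radius $\rho$.

On the event that $w$ is not identically zero on $[t-2k^2,t)$, change the sign of its last nonzero entry in that interval. The two states at time $t$ are more than $2\rho$ apart, so one of them lies outside $\mathbb X$. Therefore $\mathbb P(x_t\notin\mathbb X)\ge\frac14\min\{1,2k^2p\}$.

*Part (iii).* Let $Q$ be a large integer, to be chosen depending on $\nu$. Put $\rho_i=1-Q^{-2i}$ for $1\le i\le\nu$. Let $\psi_{i,t}$ be the disturbance sequence whose $i$th channel equals $\sqrt{1-\rho_i^2}\,\rho_i^{t-1-s}$ at times $0\le s<t$, and whose other entries vanish. Then

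$$\langle\psi_{i,s},\psi_{i,t}\rangle=\rho_i^{|s-t|}-\rho_i^{s+t}. \tag{15}$$

The design $v_t=\sigma\nu^{-1/2}\sum_i\langle\psi_{i,t},w\rangle$ has order $\nu$ and satisfies $\sum_l|h_l|^2=\sigma^2$.

Take $A=B=1$, $C=-\sum_lh_l$ and $x_0=0$. The nominal state is then $-\sigma\nu^{-1/2}\sum_i\langle\psi_{i,t},w\rangle/(1-\rho_i)$, a linear function of the filter states. Feeding back the deviation from this function stabilizes the loop without changing $v$.

Fix an admissible policy, and write $R_t=\sup_{\mathcal P_\infty}\mathbb P(\xi_t\ne0)$. Let $\mu$ be a zero-mean law on finitely many finitely supported sequences, with covariance $\Sigma\preceq\kappa I$, where $\kappa\ge1$. Give $\mu$ the weight $\delta=1/(2\kappa)$, and give the remaining weight to a centred Gaussian law with covariance $(I-\delta\Sigma)/(1-\delta)$. This mixture lies in $\mathcal P_\infty$. Hence

$$\mu(\xi_t\ne0)\le2\kappa R_t. \tag{16}$$

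*Disturbances that force a mismatch.* Choose independently a uniform sign, $j$ uniform on $\{1,\dots,\lfloor\nu/2\rfloor\}$, and $l$ uniform on $\{1,\dots,\nu\}$. Put $g=lQ^{2j+1}$ and $\gamma=2\sqrt\nu/(\sigma\log(1+\nu/2))$. For times $t'\ge0$ and $t=t'+g$, define

$$w=\pm\gamma\left(\sum_{i\ne j}\frac{\psi_{i,t}}{i-j}+\sum_{i<j}\frac{\psi_{i,t'}}{i-j}\right). \tag{17}$$

As $Q\to\infty$, we have $\rho_i^g\to1$ for $i>j$, and $g^{-1}\sum_{s\ge0}\rho_i^s\to0$ for $i<j$. Also $\sum_{i>j}(i-j)^{-1}\ge\log(1+\nu/2)$. Choose $Q$ large, and then $t_0$ large. By (15), the mean of $v$ over $[t',t)$ has modulus greater than one whenever $t'\ge t_0$. Since $|u_s|\le1$,

$$\xi_{t'}\ne0\quad\text{or}\quad\xi_t\ne0. \tag{18}$$

*Their covariance.* Hold one of the two times fixed and call it $s$. The other, $\tilde s=s\pm g$, is random. The bracket in (17) equals

$$\sum_{i\ne j}\frac{\psi_{i,s}}{i-j}+\sum_{i<j}\frac{\psi_{i,\tilde s}}{i-j}+\sum_{i>j}\frac{\psi_{i,t}-\psi_{i,s}}{i-j}.$$

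We bound the second moment of each term against a unit vector.

- For the first term, Hilbert's inequality says that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. This gives the bound $\pi^2/\lfloor\nu/2\rfloor$.
- For the second term, fix $j$ and $i<j$. For large $Q$, (15) shows that the $\nu$ possible vectors $\psi_{i,\tilde s}$ have a Gram matrix of norm at most two. Cauchy–Schwarz in $i$ gives the bound $(\pi^2/6)(2/\nu)$.
- For the third term, $\|\psi_{i,t}-\psi_{i,s}\|_2^2\le2(1-\rho_i^g)$. This gives the bound $1/\nu$ for large $Q$.

Whichever time is held fixed, (16) therefore applies to the law of (17) with $\kappa=\max\{1,K\gamma^2/\nu\}$.

Finally, let $g_{\max}$ be the largest value of $g$, and take $t_0\ge g_{\max}$. Sum the indicators of the two events in (18) over $t'\in[t_0,t_0+N)$, and take expectations. Reindex the second sum by $t$. By (16),

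$$N\le2\kappa\,(2N+g_{\max})\sup_{t\ge t_0}R_t.$$

Letting $N\to\infty$ and then $t_0\to\infty$ gives $\limsup_tR_t\ge1/(4\kappa)\ge c\min\{1,\sigma^2\log^22\nu\}$. ∎
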